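# Exact Polynomial Optimization by Subexponentially Many Feasibility Tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** Incumbent transcending methods reduce a polynomial program to a sequence of feasibility tests. When an exact answer is required, bisection may need exponentially many tests. We give a randomized algorithm that never errs and that, with an oracle for the feasibility of polynomial systems, compares optimal values exactly, decides whether some optimal solution is nonisolated, and locates an essential optimal solution. For $n$ variables in a box and $m$ constraints of degree $d$, its expected time is $2^{O(\sqrt{n\log((m+n)d)})}$ times a polynomial in the input length. The algorithm works by finding the least of at most $2^\nu$ real numbers that are known only through feasibility tests. We prove that the complexity of this black-box problem is $2^{\Theta(\sqrt\nu)}$ when the numbers are distinguished by $2^{O(\nu)}$ digits.

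**Key words:** *polynomial global optimization, essential optimal solution, incumbent transcending, existential theory of the reals, subexponential algorithm, oracle complexity.*

**Mathematics Subject Classification:** *90C26, 90C60, 68Q17, 14P10*

## 1 Introduction

Consider the polynomial program

$$\min\{p_0(x)\mid p_k(x)\ge 0\ (k=1,\dots,m),\ a\le x\le b\},\tag{P}$$

where $x\in\mathbb R^n$, $a<b$, the degrees are at most $d\ge2$, and the data are rational. Let $L$ be the length of the input, with exponents written in unary, and put

$$\kappa=n\log_2((m+n)d).$$

Tuy [16] showed that an approximate optimal solution of (P) can lie far from every true one, and that the tolerance needed to prevent this is hard to foresee (see also [3]). He proposed to seek an *essential optimal solution*, that is, a best nonisolated feasible point. His successive incumbent transcending (SIT) scheme searches for it by asking repeatedly whether a feasible point better than the incumbent exists.

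This raises a basic question. If feasibility can be tested, how much further work does exact optimization require?

In linear and discrete optimization, polynomially many tests suffice, since the optimal value has polynomially many digits and bisection finds them [6, 10]. For (P) this argument fails. Two quadratic programs in $O(n)$ variables can have distinct optimal values that agree in $2^n$ binary digits, and the general separation bounds are accordingly exponential [8]. Bisection is then no faster than solving (P) without any oracle, which takes time $2^{O(\kappa)}L^{O(1)}$ [2, 13]. Comparing optimal values is an existential–universal problem over the reals, and recent preprints place such problems in the counting hierarchy [11, 12]. To our knowledge, however, no reduction of it to feasibility in time $2^{o(n)}$ was known.

**Theorem 1.** *Suppose that an oracle answers, yes or no, whether a given system of polynomial inequalities with rational data has a solution in a box. Then each of the following tasks can be performed by a randomized algorithm that never errs, in expected time $2^{O(\sqrt\kappa)}L^{O(1)}$, including the time to write the queries.*

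(i) *Compare exactly the optimal values of two feasible problems of the form* (P).

(ii) *Decide whether* (P) *has a nonisolated optimal solution.*

(iii) *Given a rational $\varepsilon>0$ as part of the input, find a rational box with sides at most $\varepsilon$ that contains an optimal solution, if one exists. The same holds for essential optimal solutions.*

The algorithm is a randomized SIT scheme. It does not write down the digits of its incumbents. Instead, it represents each incumbent by a system of constraints that determines it.

The only property of (P) that we use is that the candidate values form a set of at most $2^\nu$ points, $\nu=O(\kappa)$, whose mutual distances are bounded below. Our second result shows that the square root in the exponent is optimal for methods that use nothing more. In this black-box setting, finding *some* candidate takes polynomial time, whereas finding the *best* one takes time $2^{\Theta(\sqrt\nu)}$. The lower bound applies to the length of a single test, so neither nondeterminism nor an unlimited number of short tests can overcome it. The oracle separations of [7] concern Boolean oracles and are of a different kind.

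We use several known ideas: hashing in the manner of Valiant and Vazirani [17], shrinking a family by sampling from it with an oracle as in [4], and the distinction between light and heavy branches [15]. The cubes of Section 5 are approximate analogues of the Hilbert cubes of additive combinatorics. The final bound resembles that of Kalai's simplex rule [9], although the argument is different.

Section 2 describes the black-box problem and states the results on it. Sections 3 and 4 deduce Theorem 1 from them. Section 5 develops the two basic operations, and Section 6 assembles the algorithm. The lower bound is proved in Section 7 and extended to stronger oracles in Section 8.

## 2 Feasibility Tests and Names

An *existential formula* has the form $\exists u\ \omega(x,u)$, where $\omega$ is a Boolean combination of equations and inequalities built from real variables, integers, $+$, $-$ and $\times$. Lengths are measured in bits. Deciding an existential sentence reduces in polynomial time to the feasibility of a quadratic system in a box [1]; see [14] for background. Hence the oracle of Theorem 1 decides existential sentences.

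Put

$$\varepsilon_q=2^{-2^q}.$$

By repeated squaring, $\varepsilon_q$ is defined by an existential formula of length $q^{O(1)}$. So is $2^{-\ell}$ for $0\le \ell<2^q$. This remains true when the binary digits $\beta_i$ of $\ell$ are variables, since $2^{-\ell}=\prod_i(1-\beta_i+\beta_i\varepsilon_i)$.

We need the following form of quantifier elimination [2, Theorem 14.16]. A formula of length $\lambda$ with a bounded number of quantifier blocks is equivalent to a Boolean combination of sign conditions on integer polynomials whose number, degrees and coefficient lengths are at most $2^{\lambda^{O(1)}}$. Together with the usual root separation bound, this gives two facts.

**Lemma 1.** *For such a formula the following hold.*

(i) *If it has one free variable, then any two distinct numbers among $0$ and the boundary points of the set it defines are more than $\varepsilon_q$ apart, for a computable $q=\lambda^{O(1)}$. In particular, if the formula holds for all sufficiently small positive numbers, it holds at $\varepsilon_q$.*

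(ii) *On any line, its truth value is locally constant outside a set of at most $2^{\lambda^{O(1)}}$ points.*

We now describe the black-box problem. For integers $\nu,\mu\ge1$, a *$(\nu,\mu)$-set* is a nonempty set $Z\subset[0,1]$ of at most $2^\nu$ points, any two of which are more than $\varepsilon_\mu$ apart. A *$Z$-formula* has the form

$$\exists y_1,\dots,y_k\in Z:\ \varphi(x,y_1,\dots,y_k),$$

with $\varphi$ existential. A *test* is a $Z$-formula without free variables. Thus a test asks whether several copies of the constraint $y\in Z$ are compatible with some polynomial side constraints. A $Z$-formula *names* a number $w$ if $w$ is the only real number that satisfies it.

**Theorem 2.** *There is a randomized algorithm which, given $\nu$, $\mu$ and the answers to tests on an unknown $(\nu,\mu)$-set $Z$, returns a name of $\min Z$ and never errs. The expected number of tests, the length of each test, and the length of the output are at most $2^{\sqrt\nu}(\nu+\mu)^{O(1)}$. The expected running time is $2^{O(\sqrt\nu)}\mu^{O(1)}$.*

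**Theorem 3.** *For every integer $J\ge1$ there is a $(\nu,\mu)$-set $Z$, with $\nu=3J(J+1)/2$ and $\mu=O(\nu)$, such that $Z$ and $Z\setminus\{\min Z\}$ give the same answer to every test of length less than $2^J$. Moreover:*

(i) *Every name of $\min Z$ has length at least $2^J-O(1)=\Omega(2^{\sqrt{2\nu/3}})$.*

(ii) *The answers to all tests of length less than $2^J$ on a pair of $(\nu,\mu)$-sets do not determine whether their minima are equal.*

(iii) *A deterministic algorithm that names the minimum of every $(J,\mu)$-set must use, on some such set, tests of total length at least $2^J-1$.*

For the sets in (iii), the algorithm of Theorem 2 takes expected time $2^{O(\sqrt J)}$. So randomization cannot be removed from Theorem 2.

## 3 Finite Reformulation

In this section and the next we also allow a number $\varepsilon_q$ to occur as a coefficient in a constraint, in which case it contributes $q$ to the length $L$. After a rational affine rescaling we may assume that $0\le p_0\le1$ on $[a,b]$.

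**Proposition 1.** *Let* (P) *be feasible, with optimal value $v$. Given $q$, one can construct in time $(L+q)^{O(1)}$ an existential formula defining a $(\nu,\mu)$-set $Z$ such that*

$$\nu=O(\kappa),\qquad \mu=(L+q)^{O(1)},\qquad 0\le v-\min Z\le\varepsilon_q .$$

*Proof.* For $\eta>0$ consider the penalized problem

$$\min\{p_0(x)+s\mid p_k(x)+\eta s\ge0\ (k=1,\dots,m),\ s\ge0,\ a\le x\le b\}.\tag{1}$$

Its optimal value $v_\eta$ is attained and lies in $[0,v]$. Optimal solutions have $s\le1$, so $v_\eta\to v$ as $\eta\to0$ by compactness. The condition $v-v_\eta\le\varepsilon_q$ on $\eta$ can be written with two quantifier blocks and length $(L+q)^{O(1)}$. By Lemma 1 it holds for $\eta=\varepsilon_{q'}$ with $q'=(L+q)^{O(1)}$. Fix this $\eta$.

Let $Z$ be the set of objective values in $[0,1]$ taken at Karush–Kuhn–Tucker (KKT) points of (1). It has an existential definition of polynomial length. At any feasible point, moving $x$ towards the centre of the box while increasing $s$ fast enough increases every active constraint to first order. Hence the Mangasarian–Fromovitz condition holds, every optimal solution is a KKT point, and $\min Z=v_\eta$.

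To count $Z$, write $\xi=(x,s)$, let $f$ be the objective of (1), and let $c_k\ge0$ be its $m+2n+1$ constraints. By Carathéodory's theorem for cones, each KKT point admits multipliers supported on a set $K$ of at most $n+1$ indices. It therefore lifts to the algebraic set

$$W_K=\Big\{(\xi,\lambda)\ \Big|\ c_k(\xi)=0\ (k\in K),\ \nabla f(\xi)=\sum_{k\in K}\lambda_k\nabla c_k(\xi)\Big\}.$$

The derivative of $f$ vanishes along every smooth path in $W_K$. Since the connected components of $W_K$ are connected by piecewise smooth paths, $f$ is constant on each of them. By the Milnor–Thom bound [2, Chapter 7] there are at most $(2d)^{2n+2}$ components. Hence

$$|Z|\le(m+2n+2)^{n+1}(2d)^{2n+2}=2^{O(\kappa)}.$$

The bound on $\mu$ follows from Lemma 1. □

## 4 Essential Optimal Solutions

Let $S$ be the feasible set of (P), and let $S^*$ be the set of its nonisolated points.

**Proposition 2.** *For a computable $q=L^{O(1)}$,*

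$$S^*=\{x\in S\mid \|x-x'\|^2=\varepsilon_q\ \text{for some } x'\in S\}.\tag{2}$$

*Proof.* The set $S$ has finitely many connected components, all compact, and $S^*$ is the union of those that are not single points. If $x$ lies in a component of diameter $D>0$, every distance up to $D/2$ from $x$ is attained in that component. If $x$ is isolated, it has positive distance from the rest of $S$. Hence (2) holds with any sufficiently small $\rho>0$ in place of $\varepsilon_q$. This property of $\rho$ is expressed by a formula of polynomial length with a bounded number of quantifier blocks, so Lemma 1 applies. □

The essential optimal solutions of (P) are therefore the $x$-parts of the optimal solutions of

$$\min\{p_0(x)\mid x\in S,\ x'\in S,\ \|x-x'\|^2=\varepsilon_q\}.\tag{P*}$$

This problem has $2n$ variables and $2m+2$ inequality constraints.

*Proof of Theorem 1, assuming Theorem 2.* (i) Rescale both objectives in the same way, and let $v,v'$ be the optimal values. By Lemma 1 there is $q=L^{O(1)}$, $q\ge 1$, such that either $v=v'$ or $|v-v'|>\varepsilon_q$.

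Apply Proposition 1 with $q+1$ to each problem, and then apply Theorem 2. After the definition of $Z$ is substituted, each test is an existential sentence, which the oracle decides. We obtain existential definitions of numbers

$$w\in[v-\varepsilon_q/4,\ v],\qquad w'\in[v'-\varepsilon_q/4,\ v'].$$

Then $v\le v'$ if and only if $w\le w'+\varepsilon_q/2$. One more query decides this, and a symmetric query decides whether $v'\le v$.

(ii) A nonisolated optimal solution exists if and only if (P\*) is feasible and has the same optimal value as (P). Use (i).

(iii) Halve the box of the variable $x$ along a longest side. Using the oracle and (i), keep a half on which the problem is feasible and has an unchanged optimal value. Repeat until all sides are at most $\varepsilon$. This takes $L^{O(1)}$ steps. For essential optimal solutions do the same with (P\*), leaving the box of $x'$ unchanged. □

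## 5 Cuts and Cubes

Fix a $(\nu,\mu)$-set $Z$. The *level* of a number $t\in(0,1]$ is the integer $\ell$ with $2^{-\ell-1}<t\le2^{-\ell}$. Distances between distinct points of $Z$ have levels in $\{0,\dots,2^\mu-1\}$.

### 5.1 Valid Cuts

A cut $x\le\gamma$ through a small cluster of points may need exponentially many digits for $\gamma$. We avoid this by measuring from a point of $Z$ that is followed by a gap.

**Lemma 2.** *Let $A\subset Z$ be defined by a $Z$-formula, with $|A|\ge2$. Let $\ell$ be the level of its diameter, and put $R=2^{-\ell}$. With an expected number $O(\nu+\mu)$ of tests one can find $\ell$ and a condition*

$$\exists y\in Z:\ t'\le y-x\le t\tag{3}$$

*that holds at $x=\min A$ and fails at every $x\in A$ with $x\ge\min A+R/4$. Here $t$ and $t'$ are multiples of $R/4$ in $[0,2^{\nu+2}R]$, so (3) has length $(\nu+\mu)^{O(1)}$. Each test uses the formula for $A$ at most twice.*

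*Proof.* Put $\alpha=\min A$. Find $\ell$ by binary search on $i$ in the test "some $x,x'\in A$ have $x'-x>2^{-i}$".

Draw $i$ uniformly from $\{0,\dots,2^{\nu+1}-1\}$ and put $t=2iR$. Repeat until the test

$$\exists x\in A\ \exists y\in Z:\ t<y-x\le t+R\tag{4}$$

fails. It fails whenever $Z$ misses $(\alpha+t,\alpha+t+2R]$. These intervals are disjoint for different $i$, so each draw succeeds with probability at least $1/2$.

Next find, by binary search, the largest multiple $t'$ of $R/4$ in $[0,t]$ for which some $x\in A$ satisfies (3). The value $t'=0$ qualifies, with $y=x$.

Let $x\in A$ and $y\in Z$ satisfy the inequalities in (3). Then $y-\alpha\le t+R$, and the failure of (4) gives $y-\alpha\le t$. Also $y-\alpha\ge y-x\ge t'$. So $\alpha$ satisfies (3). By the maximality of $t'$ we have $y-\alpha<t'+R/4$, and hence $x-\alpha<R/4$. □

We call the addition of (3) a *left cut* of $A$. It keeps $\min A$, and it either leaves a single point or strictly increases the level of the diameter. A *right cut*, which keeps $\max A$, is defined symmetrically.

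**Lemma 3.** *Given a $Z$-formula for a nonempty set $A\subset Z$, one can name a point of $A$ by adding an expected number of at most $2\nu$ cuts.*

*Proof.* While $|A|\ge2$, which one test decides, apply a left or a right cut with equal probability. The two outcomes lie in $[\min A,\min A+R/4)$ and $(\max A-R/4,\max A]$. These intervals are disjoint because the diameter exceeds $R/2$. So with probability at least $1/2$ the cut removes at least half of $A$. This can happen at most $\nu$ times. □

Left cuts alone would lead to $\min A$, but each might remove only one point. The next notion lets us pass over most of these cuts.

### 5.2 Counting Cubes

A *signature* of length $j$ is a sequence of levels $\sigma=(\ell_1,\dots,\ell_j)$ with $\ell_{i+1}\ge\ell_i+4$. A *cube* with the empty signature is a single point. A cube with signature $(\ell_1,\dots,\ell_j)$ is a union $Q'\cup Q''$ of two cubes with signature $(\ell_2,\dots,\ell_j)$ such that $\min Q''-\min Q'$ is positive and has level $\ell_1$. Its diameter is at most $\sum_i2^{-\ell_i}<2^{1-\ell_1}$.

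**Lemma 4.** *At most $2^\nu(4\nu)^j$ signatures of length $j$ occur among the cubes contained in $Z$.*

*Proof.* Put $N(x,\rho)=|Z\cap[x-\rho,x+\rho]|$. Call the level $\ell$ *light* for $x\in Z$ if

$$N(x,2^{1-\ell})\ge2N(x,2^{-3-\ell}).$$

Within one residue class of $\ell$ modulo 4, the ratios of these two counts are at least 1, and their product telescopes to at most $2^\nu$. So each $x$ has at most $4\nu$ light levels. It suffices to show that every cube in $Z$ contains a point for which all the levels of its signature are light.

We use induction on $j$, the case $j=0$ being trivial. Let $Q=Q'\cup Q''$ and $\delta=2^{-3-\ell_1}$. Each half has diameter at most $\delta$, and the distance between their minima lies in $(4\delta,8\delta]$. The closed intervals of radius $2\delta$ about the two minima are therefore disjoint.

Choose a half whose interval contains no more points of $Z$ than the other interval does. For any $x$ in this half, $[x-\delta,x+\delta]$ lies in its interval, while $[x-16\delta,x+16\delta]$ contains both intervals. So $\ell_1$ is light for every point of this half. Apply the induction hypothesis to it. □

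## 6 A Randomized Algorithm

Put $J=\lceil\sqrt\nu\,\rceil$ and $T=4\nu2^J$. Signatures of length $j$ are encoded as elements of $\mathbb F_2^{j\mu}$. The incumbent $\bar x$ is always stored as a name.

RANDOMIZED SIT ALGORITHM

*Step 0.* Set $\bar x=2$.

*Step 1.* Let $A=\{x\in Z\mid x<\bar x\}$. If $A$ is empty, terminate and return $\bar x$.

*Step 2.* Choose $j$ uniformly from $\{0,\dots,J-1\}$. Let $F_j$ be the set of signatures of length $j$ of cubes contained in $A$. If $F_j$ is empty, return to Step 1. Otherwise choose a uniformly random affine map $h:\mathbb F_2^{j\mu}\to\mathbb F_2^{j\mu+1}$, and find $\sigma\in F_j$ for which $h(\sigma)$ is lexicographically least.

*Step 3.* Let $B$ be the set of minima of the cubes in $A$ with signature $\sigma$. Put $\rho=2^{-\ell_1-1}$ if $\sigma=(\ell_1,\dots,\ell_j)$ with $j\ge1$, and $\rho=0$ if $j=0$. Apply left cuts to $B$ until its diameter is at most $\rho$. If $4T+4$ cuts do not suffice, return to Step 1.

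*Step 4.* Name a point $w$ of the remaining set by Lemma 3. Set $\bar x\leftarrow w$ and return to Step 1.

*Proof of Theorem 2.* Every incumbent after the first lies in $Z$, and the algorithm stops only when $Z$ has no smaller point. So the output is correct.

Call one passage from Step 1 back to Step 1 a *cycle*. Define $F_j$ as in Step 2 for all $j\le J$, and put $f_j=|F_j|$. These numbers never increase. We show that, with probability at least $1/(32J)$, a cycle reduces one of $f_0,\dots,f_{J-1}$ to less than half of its value.

*A good length.* At the start of a cycle $f_0=1$, while $f_J\le2^\nu(4\nu)^J\le T^J$ by Lemma 4. Hence there is $j<J$ with

$$f_j>0,\qquad f_{j+1}\le Tf_j .\tag{5}$$

Step 2 chooses this $j$ with probability $1/J$. Assume that it does.

*The number of cuts.* For $\sigma\in F_j$, let $e(\sigma)$ be the number of levels $\ell$ with $(\ell,\sigma)\in F_{j+1}$. Suppose that Step 3 is about to cut a set whose diameter has level $\ell$. The two extreme points of this set are minima of cubes in $A$ with signature $\sigma$. If $j=0$ or $\ell\le\ell_1-4$, the union of these cubes shows that $(\ell,\sigma)\in F_{j+1}$.

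The levels of successive cuts are distinct, and for $j\ge1$ they do not exceed $\ell_1$. So Step 3 needs at most $e(\sigma)+4$ cuts. Since $\sum_\sigma e(\sigma)=f_{j+1}$, (5) shows that at most $f_j/4$ signatures have $e(\sigma)>4T$.

*The effect of a new incumbent.* Let $\theta(\sigma)$ be the least value of $\max Q$ over the cubes $Q\subset Z$ with signature $\sigma$. Then $\sigma\in F_j$ if and only if $\theta(\sigma)<\bar x$. We claim that Step 4 produces

$$w\le\theta(\sigma).\tag{6}$$

Let $\beta$ be the minimum of $B$ before the cuts. Left cuts keep $\beta$, so $w\le\beta+\rho$. A cube attaining $\theta(\sigma)$ lies in $A$, so its minimum is at least $\beta$, and its diameter is at least $\rho$. This proves (6).

Sort $F_j$ by increasing $\theta$. Let $G$ consist of those among the first $\lceil f_j/2\rceil$ signatures that have $e(\sigma)\le4T$. Then $|G|\ge f_j/4$. If $\sigma\in G$, the algorithm reaches Step 4, and by (6) fewer than $f_j/2$ signatures of length $j$ survive.

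*The choice of $\sigma$.* Take the integer $r$ with $2f_j\le2^r<4f_j$, so that $r\le j\mu+1$. The first $r$ bits of the values of $h$ are uniform and pairwise independent. A given signature is the only member of $F_j$ for which these bits all vanish with probability at least

$$2^{-r}(1-f_j2^{-r})\ge\frac1{8f_j}.$$

In that event it is the one chosen. Hence $\sigma\in G$ with probability at least $1/32$, as required.

*The cost.* Each successful cycle lowers the sum of the binary lengths of $f_0,\dots,f_{J-1}$, where $0$ has length zero. By Lemma 4 this sum is initially $O(\nu^{3/2})$. So the expected number of cycles is $O(\nu^2)$, and the expected number of cuts is $O(\nu^2T)$. Restart the algorithm whenever either count exceeds four times the bound on its expectation. Each attempt then succeeds with probability at least $1/2$.

Step 2 determines the bits of $h(\sigma)$ and then those of $\sigma$, one at a time, with $O(J\mu)$ tests. In these tests the bits of $\sigma$ and the $2^j$ points of a cube are existential variables, and each parity condition is an equation $\prod(1-2\beta_i)=\pm1$.

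The formula for $B$ contains the name of $\bar x$ only once, because a single variable for $\bar x$ serves all points of the cube. So each cycle lengthens the name only by the description of one cube and of the cuts made in that cycle. Each test contains a bounded number of such formulas. All lengths, and the expected number of tests, are therefore at most $2^{\sqrt\nu}(\nu+\mu)^{O(1)}$. The bound on the running time follows. □

## 7 The Lower Bound

We first construct a set of integer sequences in which every small subset can be moved away from the least element. We then place the sequences on the real line so that no short formula detects these moves. Fix $J\ge1$ and put $r=2^J$.

### 7.1 Shears

A *shear* of $\mathbb Z^l$ is a map of the form

$$(s_1,\dots,s_l)\mapsto\big(s_1+c_1,\ s_2+c_2(s_1),\ \dots,\ s_l+c_l(s_1,\dots,s_{l-1})\big),$$

where the $c_i$ are arbitrary integer-valued functions. A composition of shears is a shear.

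For $0\le j\le J$ define sets $H_j^l\subset\mathbb Z^l$ as follows. Put $H_j^l=\{0\}$ if $j=0$ or $l=0$, and otherwise put

$$H_j^l=\big(\{0\}\times H_j^{l-1}\big)\ \cup\ \big(\{c\in\mathbb Z\mid 0<|c|\le2^{J-j}\}\times H_{j-1}^{l-1}\big).$$

Thus a sequence in $H^l_j$ has at most $j$ nonzero entries, and the permitted size doubles after each of them.

**Lemma 5.** *If $1\le j\le J$, $P\subset H_j^l$ and $|P|<2^j$, then some shear maps $P$ into $H_{j-1}^l$.*

*Proof.* We use induction on $l$. If $|P|\le1$, a translation suffices. This covers the cases $l=0$ and $j=1$.

Otherwise put $P_c=\{s\mid(c,s)\in P\}$. Each $P_c$ can be sheared into $H_{j-1}^{l-1}$: for $c=0$ this is the induction hypothesis, and for $c\ne0$ the set already lies there. Choose $c^*$ with $|P_{c^*}|$ largest. For $c\ne c^*$ we have $|P_c|<2^{j-1}$, so by induction $P_c$ can be sheared further into $H_{j-2}^{l-1}$.

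Apply these shears to the tails, and subtract $c^*$ from the first coordinate. Every $c$ that occurs satisfies $|c-c^*|\le2^{J-(j-1)}$, so the image lies in $H_{j-1}^l$. □

Let $\Sigma$ consist of $0$ and those sequences in $H_J^r$ whose first nonzero entry is $1$. Its lexicographically least element is $0$. Its cardinality $N$ satisfies

$$r<N\le\prod_{j=1}^J\big(1+r2^{J-j+1}\big)\le2^{3J(J+1)/2}=2^\nu .$$

The *leading position* of a nonzero sequence is the position of its first nonzero entry. Call $i\in\{1,\dots,r\}$ *free* for $P\subset\Sigma$ if it is not the leading position of any element of $P$. If $|P|<r$, a free position exists.

**Lemma 6.** *Let $P\subset\Sigma$ with $|P|<r$, and let $i$ be free for $P$. There is a shear $\pi_{P,i}$ that fixes the elements of $P$ with leading position less than $i$, and maps the other elements of $P$ to elements of $\Sigma$ with leading position $i$. In particular, $\pi_{P,i}(P)\subset\Sigma\setminus\{0\}$.*

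*Proof.* The other elements begin with $i$ zeros, and their tails lie in $H_J^{r-i}$. By Lemma 5, some shear $\pi'$ maps these tails into $H_{J-1}^{r-i}$. Let $\pi_{P,i}$ fix every sequence with a nonzero entry before position $i$, and let it map $(0,\dots,0,c,s)$, with $c$ in position $i$, to $(0,\dots,0,c+1,\pi'(s))$. □

### 7.2 Placement on the Line

**Proposition 3.** *There are algebraically independent numbers $x_s\in[0,1]$, $s\in\Sigma$, increasing in the lexicographic order of $s$ and at mutual distances at least $2^{-N^{O(1)}}$, with the following property. Let $\varphi(y_1,\dots,y_k)$ be an existential formula of length less than $r$, let $P=\{s^1,\dots,s^k\}\subset\Sigma$ with $k<r$, let $i$ be free for $P$, and put $\pi=\pi_{P,i}$. Then*

$$\varphi(x_{s^1},\dots,x_{s^k})\iff\varphi(x_{\pi(s^1)},\dots,x_{\pi(s^k)}).\tag{7}$$

*Proof.* Order the monomials in $s_1,\dots,s_r$ lexicographically, with $s_r\succ\dots\succ s_1$. The monomials below $s_i$ are then exactly those in $s_1,\dots,s_{i-1}$.

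Call a monomial *standard* if, as a function on $\Sigma$, it is not a linear combination of smaller monomials. The standard monomials $u_1\prec\dots\prec u_N$ form a basis of the functions on $\Sigma$. On $\Sigma$, every monomial is a combination of standard monomials not exceeding it. Every divisor of a standard monomial is standard (see [5, Chapter 5] for these facts). Hence $\deg u_p<N$, and $|u_p(s)|\le U:=r^N$ on $\Sigma$.

Let $\delta=2^{-N^C}$, where $C$ is a large integer constant. For $g\in\mathbb R^N$ put

$$x_s(g)=\frac12+\sum_{p=1}^N\delta^p g_p\,u_p(s).\tag{8}$$

We choose $g$ uniformly at random in $[1,2]^N$.

*Order and distances.* For large $C$ we have $\delta<1/(8NU)$, so $x_s(g)\in[0,1]$. Suppose that $s$ and $s'$ first differ in position $i$, with $s_i<s_i'$. All monomials below $s_i$ take the same value at $s$ and $s'$. So the monomial $s_i$ is standard, say $u_p$, and

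$$x_{s'}(g)-x_s(g)\ge\delta^p(1-4NU\delta)>\delta^N/2.$$

*A shear acts as a small change of $g$.* On the finite set $P$, the functions $c_i$ that define $\pi$ agree with polynomials in the earlier coordinates. So $u_p(\pi(s))-u_p(s)$ agrees on $P$ with a combination of monomials smaller than $u_p$. Therefore

$$u_p(\pi(s))=u_p(s)+\sum_{l<p}a_{pl}\,u_l(s)\qquad(s\in P).\tag{9}$$

For fixed $p$, this is a consistent system of fewer than $r$ linear equations in the $a_{pl}$, with integer data bounded by $2U$. By Cramer's rule we may take $|a_{pl}|\le(2rU)^r$.

Substituting (9) into (8) gives $x_{\pi(s)}(g)=x_s(g')$ for all $s\in P$, where

$$g'_l=g_l+\sum_{p>l}\delta^{p-l}a_{pl}\,g_p,\qquad |g_l'-g_l|\le\tau:=2N(2rU)^r\delta .$$

*A small change of $g$ is rarely detected.* Let $X$ be the set of $g\in\mathbb R^N$ for which $\varphi(x_{s^1}(g),\dots,x_{s^k}(g))$ holds. The maps $x_s$ are affine. By Lemma 1(ii), membership in $X$ is locally constant on each line outside a set of at most $D=2^{r^{O(1)}}$ points, where $D$ does not depend on $\delta$.

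Pass from $g$ to $g'$ through the points

$$g^{(l)}=(g_1,\dots,g_{l-1},g'_l,\dots,g'_N),\qquad l=N+1,N,\dots,1.$$

Fix $l$ and all coordinates of $g$ except $g_l$. The numbers $g'_p$ for $p>l$, and the difference $g'_l-g_l$, do not depend on $g_l$. So $g^{(l+1)}$ and $g^{(l)}$ move along one fixed line, at a fixed distance at most $\tau$ from each other. The probability that exactly one of them lies in $X$ is at most $D\tau$. Summing over $l$, we find that (7) fails with probability at most $ND\tau$.

There are at most $r^2\,2^rN^r$ choices of the formula, the tuple and the free position. Since $r<N$, the total probability of failure is at most $2^{N^{O(1)}}\delta$, with an exponent independent of $C$. This is less than 1 when $C$ is large.

Finally, $g\mapsto(x_s(g))_{s\in\Sigma}$ is an invertible affine map. So the $x_s(g)$ are algebraically independent for almost every $g$, and some $g$ has all the required properties. □

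### 7.3 Proof of Theorem 3

Let $Z=\{x_s\mid s\in\Sigma\}$, $z=x_0=\min Z$ and $Z'=Z\setminus\{z\}$. By Proposition 3, $Z$ is a $(\nu,\mu)$-set with $\mu=O(\nu)$.

A test that holds for $Z'$ also holds for $Z$. Conversely, suppose that a test of length less than $r$ holds for $Z$, with witnesses $x_{s^1},\dots,x_{s^k}$. Since $k<r$, a free position exists. Then Lemma 6 and (7) provide witnesses in $Z'$. This proves the main assertion.

(i) If $\psi(x)$ names $z$, then the test "$\psi(x)$ holds for some $x$ in the set" holds for $Z$ and fails for $Z'$. So its length is at least $2^J$.

(ii) Tests are monotone in both sets, and the pairs $(Z',Z')$ and $(Z,Z)$ give the same answers to tests of length less than $2^J$. Hence so does $(Z,Z')$. The minima are equal for $(Z,Z)$ and different for $(Z,Z')$.

(iii) Suppose that the total length is at most $2^J-2$ on every $(J,\mu)$-set. Run the algorithm with the answers for $Z$, interrupting it if it is about to exceed this total. For each positive answer choose witnesses in $Z'$. Let $Y$ consist of all these witnesses together with an arbitrary point of $Z'$.

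Both $Y$ and $Y\cup\{z\}$ are $(J,\mu)$-sets consistent with all the answers given. So the run was not interrupted, and the algorithm returns the same formula for both sets. Relative to $Y$, this formula holds at $\min Y$. By monotonicity it also holds at $\min Y$ relative to $Y\cup\{z\}$. It therefore does not name $z$, a contradiction. □

## 8 Extension

A lower bound of the form $2^{\Omega(\sqrt\nu)}$ persists under each of two strengthenings of the oracle.

**I. Oracles that return a solution.** The subroutine in [16] returns a point as well as an answer. Accordingly, suppose that each positive answer comes with exact witnesses $y_1,\dots,y_k\in Z$ of the oracle's choice. The algorithm may compute with them by arithmetic operations and comparisons, and may use the results as coefficients in later tests.

Let $W$ bound the total number of operations and of symbols in tests. Each test then unfolds into an existential formula of length $W^{O(1)}$ in the old and the new witnesses. Assume that this length and $W$ are less than $r$.

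Suppose that all witnesses returned so far come from nonzero sequences with leading positions at most $i_0$, where initially $i_0=0$. If the next test has $k$ witnesses in $Z$, then some position $i\in\{i_0+1,\dots,i_0+k+1\}$ is free for the old and new witnesses together. The shear of Lemma 6 fixes the old witnesses. By (7), it turns the new ones into valid witnesses in $Z'$ with leading positions at most $i$. The oracle returns these, and $i$ becomes the new $i_0$.

Over the whole run, $i_0$ stays at most $W<r$. So the oracle can behave identically on $Z$ and $Z'$, and a correct algorithm needs $W\ge2^{\Omega(J)}$.

**II. Negated constraints.** Suppose that tests are existential sentences in which the condition $t\in Z$ may also be negated. Let such a sentence, of length $\lambda$, hold for $Z$ or for $Z'$. Fix a satisfying assignment, and let $Y$ be the set of those arguments $t$ that belong to the set in question.

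Replace each condition $t\in Z$ by $t\in Y$. This gives an existential formula of length $\lambda^{O(1)}$ in the elements of $Y$. If this length is less than $r$, then (7) lets us replace $Y$ by a set $Y'\subset Z'$.

By the Tarski–Seidenberg principle, the formula then has a satisfying assignment in the real closure of $\mathbb Q(Y')$. By algebraic independence, this field meets $Z$ exactly in $Y'$. So the assignment satisfies the original sentence both for $Z$ and for $Z'$.

## 9 Conclusion

Given an oracle for feasibility, the optimal and essential optimal values of a polynomial program can be compared exactly, and the corresponding solutions located, in randomized subexponential time. This is a reduction. Its tests are larger than the original problem, and it gives no faster algorithm unless feasibility itself can be decided faster.

For methods that see the candidate values only through feasibility tests, the order $\sqrt\nu$ of the exponent is optimal. The hard sets of Section 7 obey bounds on cardinality and separation of the kind known for polynomial programs, but we do not claim that they arise from programs of small size. Whether exact polynomial optimization reduces to feasibility in polynomial time therefore remains open. By Theorem 3, a reduction that tests the candidate values would have to use more about them than their number and their separation.
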